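# THE MEASUREMENT THRESHOLD FOR EXACT COMPRESSIVE CLASSIFICATION WITH SIDE INFORMATION IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many linear measurements are needed to classify a signal with the help of compressed side information. The two signals follow a joint Gaussian mixture model. Their projection kernels are designed freely and act on many independent patches at once. Measurements are noiseless, and the classifier must never err, although it may abstain with vanishing probability. We prove that no algorithm can approximate the optimal number of measurements per patch to a prescribed accuracy, even for zero-mean rational models with a binary label. The same holds for the rate region of almost lossless reconstruction with two side information signals. In contrast, the classification threshold has a computable single-patch formula when the two signals are independent given the mixture component.

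**Index Terms**— Compressive sensing, side information, Gaussian mixture models, kernel design, computability

## 1. INTRODUCTION

A central task in compressive sensing is to determine the number of measurements that a signal model requires. For a Gaussian mixture model (GMM) with low-rank components, the known answers are expressed through ranks. Wang *et al.* [1] and Renna *et al.* [2] studied a signal and its side information, drawn from a joint GMM and compressed by separate random kernels. They obtained rank conditions for classification and reconstruction. Designed kernels can need fewer measurements, and bounds are available for classification without side information [3] and for reconstruction with it [4].

Kernels that act on many independent patches lead to the analog source coding problem of Wu and Verdú [5]. For one discrete-continuous source, the optimal rate is the information dimension. It is natural to seek a similar formula for the model of [1].

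In this work, we show that there is no computable formula of this kind for *exact* classification, in which measurements are noiseless and undetected errors are excluded. The same conclusion holds for almost lossless reconstruction with two side information signals. The kernels in our converse are arbitrary real matrices.

The problem is related to the two-helper problem of Körner and Marton [6] and to the scheme of Ahlswede and Han [7], whose multi-letter versions are studied in [8]. Our achievability proof is a linear analog of that scheme. Undecidability is known for network coding and for matroid representation [9, 10], where the instance is written into a large network or set system. Here classification involves only two sensors, and the patches are independent and identically distributed. The main step is to show that a nearly optimal kernel must itself arrange the patches into a graph. We then apply the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [11, 12], which is the only deep result that we use.

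## 2. SYSTEM MODEL AND PROBLEM STATEMENT

Let the class $C=(C_1,C_2)$ take finitely many values $c$, with probabilities $p_c\ge p_{\min}>0$. We call $C_1$ the *label*. Given $C=c$, the signal and side information satisfy
$$(\mathbf x_1,\mathbf x_2)\sim\mathcal N(\mathbf 0,\mathbf\Sigma_c).$$
Write $V_c$ for the range of $\mathbf\Sigma_c$. The model is *rational* if all $p_c$ and $\mathbf\Sigma_c$ are rational. All mixtures in this paper have zero-mean components.

We draw $N$ independent patches, with classes $c_1,\dots,c_N$, and observe
$$\mathbf y_i=\mathbf\Phi_i\mathbf x_i^N\in\mathbb R^{m_i},\qquad i=1,2.$$
Let $\mathbf\Phi=\operatorname{diag}(\mathbf\Phi_1,\mathbf\Phi_2)$, and let $\mathbf\Phi^{(t)}$ consist of its columns acting on patch $t$.

**Classification.** An *exact classifier* outputs either a label sequence or an erasure, and outputs a wrong sequence with probability zero. The threshold $R_{\rm cls}$ is the infimum of the numbers $R$ with the following property. For every $\delta>0$ there are $N$, kernels with $m_1+m_2\le N(R+\delta)$, and an exact classifier with erasure probability at most $\delta$.

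Gaussian laws with the same support are mutually absolutely continuous. This gives a basic obstruction.

**(O)** If two class sequences have different label sequences and the same image $\sum_t\mathbf\Phi^{(t)}V_{c_t}$, an exact classifier erases almost surely under both.

**Reconstruction.** Here a target $\mathbf x_0$ and two side information signals $\mathbf x_1,\mathbf x_2$ follow a joint GMM. The decoder also receives $\mathbf y_0=\mathbf\Phi_0\mathbf x_0^N\in\mathbb R^{m_0}$. Following [5], let $\mathcal R$ be the set of triples $(R_0,R_1,R_2)$ such that, for every $\delta>0$, some $N$, some kernels with $m_i\le N(R_i+\delta)$ and some measurable decoder attain $\mathbb P(\hat{\mathbf x}_0^N\ne\mathbf x_0^N)\le\delta$.

We use the following form of the standard random projection argument (cf. [5]).

**Lemma 1.** *Let $(\mathbf s,\mathbf o)$ follow a GMM with component supports $S_c$, and let $e_c=\dim\{s:(s,0)\in S_c\}$. For almost every matrix $G$ with $m$ rows, there is a decoder that observes $(G\mathbf s,\mathbf o)$ and almost surely outputs either $\mathbf s$ or an erasure. Almost surely, it erases only if $e_C\ge m$.*

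*Proof.* List every $s'$ such that $Gs'=G\mathbf s$ and $(s',\mathbf o)\in S_c$ for some $c$ with $e_c<m$. For fixed $(\mathbf s,\mathbf o)$ and such a $c$, the differences $s'-\mathbf s$ with $(s',\mathbf o)\in S_c$ span a space of dimension at most $m$. Almost every $G$ is injective on that space. By Fubini's theorem, for almost every $G$ the list is almost surely contained in $\{\mathbf s\}$. It is nonempty if $e_C<m$. ∎

## 3. THRESHOLDS FOR THE JOINT GMM

**Theorem 1.** *There is an algorithm that maps a Turing machine $M$ to a rational joint GMM with a binary label, and to rationals $R^-<R^+$, such that*
$$M\text{ halts}\ \Rightarrow\ R_{\rm cls}\le R^-,\qquad M\text{ does not halt}\ \Rightarrow\ R_{\rm cls}\ge R^+.$$
*Hence no algorithm, given a rational model and a rational accuracy, approximates the exact classification threshold to that accuracy.*

**Theorem 2.** *The algorithm also produces a target $\mathbf x_0$, forming a rational joint GMM with $(\mathbf x_1,\mathbf x_2)$, and a rational $\Theta>0$ with the following properties.*

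- *If $M$ halts, $\mathcal R$ contains a point $(0,R_1,R_2)$ with $R_1+R_2\le R^-$.*
- *If $M$ does not halt, $\Theta R_0+R_1+R_2\ge R^+$ throughout $\mathcal R$.*

*Hence no algorithm approximates $\mathcal R$ to a prescribed Hausdorff distance.*

Non-halting machines cannot be enumerated. Therefore no algorithmically enumerable family of lower bounds on $R_{\rm cls}$ is tight for all models.

The dependence between the two signals within a class is essential to Theorem 1. Call $A=\operatorname{diag}(A_1,A_2)$, with square blocks, *separating* if $AV_c\ne AV_{c'}$ whenever $c$ and $c'$ have different labels.

**Theorem 3.** *Suppose that $\mathbf x_1$ and $\mathbf x_2$ are independent given $C$, as they are when side information is absent. Then*
$$R_{\rm cls}=\min_{A\text{ separating}}\ \sum_c p_c\dim AV_c,\tag{1}$$
*where $\min\emptyset=\infty$. For rational models this number is computable.*

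*Proof.* For achievability, apply Lemma 1 to the $N$ copies of $A_1\mathbf x_1$ and of $A_2\mathbf x_2$, and use the law of large numbers. The vector $A\mathbf x$ almost surely identifies $AV_C$, and hence the label.

For the converse, let
$$B_t=\Big\{x:\mathbf\Phi^{(t)}x\in\sum_{t'<t}\mathbf\Phi^{(t')}V_{c_{t'}}\Big\}.$$
Every $V_c$ is a product subspace, so $B_t$ is the kernel of a block-diagonal matrix $A^{(t)}$ independent of $c_t$. Moreover,
$$m_1+m_2\ge\dim\sum_t\mathbf\Phi^{(t)}V_{c_t}=\sum_t\dim A^{(t)}V_{c_t}.$$
By (O), $A^{(t)}$ fails to be separating with probability at most $\delta/p_{\min}$. Taking expectations and letting $\delta\to0$ proves (1). Finally, the minimum ranges over finitely many rank patterns, and the feasibility of each is decidable by Tarski's theorem [13]. ∎

## 4. ENCODING PERMUTATIONS IN RANDOM SUBSPACES

### 4.1. The undecidable problem

Fix $r$ generators. A *letter* is a generator $g$ or its inverse, and a *word* is a nonempty string $w=w_1\cdots w_{|w|}$ of letters. An *action* assigns a permutation of $\{1,\dots,N\}$ to each generator. A word moves a point $t$ along the path $t_0=t$, $t_h=w_h(t_{h-1})$, whose endpoint is denoted by $w(t)$.

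A *pattern* is a pair $(E,I)$ of disjoint finite sets of words, not both empty. It *occurs* at $t$ if $w(t)=t$ for all $w\in E$ and $w(t)\ne t$ for all $w\in I$.

**Theorem 4** (Bowen, Chapman, Lubotzky and Vidick [11]; Bowen, Chapman and Vidick [12]). *From a Turing machine $M$ one can compute finitely many patterns $(E_i,I_i)$ and a rational $\lambda\in(0,1]$ with the following properties. If $M$ halts, there is an action in which no pattern occurs. Otherwise, in every action, some pattern occurs at each of at least $\lambda N$ points.*

In the language of [11], composing its Main Theorem II with the main theorem of [12] gives a subgroup test. The test has a perfect finitely described strategy if $M$ halts, and sofic value at most $1-\lambda$ otherwise. Our patterns are the rejected outcomes of its challenges, with the identity written as $gg^{-1}$.

### 4.2. Parameters and generic points

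Let $D=4+\sum_i\sum_{w\in E_i\cup I_i}|w|$. For a sufficiently small absolute rational constant $c_0>0$, set
$$\theta=\frac{c_0\lambda}{rD^5},\qquad \varepsilon=\theta^4,\qquad b=\lceil1/\varepsilon\rceil,\qquad \rho=\frac{\varepsilon}{24D^2b^2}.$$
Choose an integer $k$ so large that, with $\eta=(2/\rho)^D/k$,
$$b^2/k\le\rho,\qquad \rho^2k\ge3,\qquad \eta\le\rho,\qquad D\eta^2\le\frac{\varepsilon}{8k}.\tag{2}$$

Name $D-4$ of the coordinate vectors of $\mathbb R^D$ as $e_{i,w,h}$, for $w\in E_i\cup I_i$ and $1\le h\le|w|$. Name two others $e_+$ and $e_-$. Let $\mathcal W$ be the span of these $D-2$ vectors.

For each generator $g$, choose points $a^g_1,\dots,a^g_k\in\mathbb Z^D$. We require the following of the $rk$ points together.

- **(G1)** No point lies in $\mathcal W$, and any four are linearly independent.
- **(G2)** For any $D^2$ disjoint ordered pairs $(a,a')$ of distinct points, the tensors $a\otimes a'$ span $\mathbb R^D\otimes\mathbb R^D$.
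- **(G3)** For any $D^2$ points, the tensors $a\otimes a$ span the symmetric tensors.

These are finitely many nonempty Zariski-open conditions, so a search finds such points.

**Lemma 2.** *Let $A,B$ be linear maps from $\mathbb R^D$ to a common space. Suppose there are $4D^2$ pairs $(a,a')$ of the chosen points such that $Aa$ and $Ba'$ are nonzero and span the same line, and these lines are distinct. Then $a=a'$ for some pair, and $B=\beta A$ for a scalar $\beta\neq0$.*

*Proof.* The bilinear map $(x,x')\mapsto Ax\wedge Bx'$ vanishes on each pair. It is not identically zero, since the lines are distinct.

The first entries of the pairs are distinct, as are the second entries, so each pair meets at most two others. If $3D^2$ pairs had $a\ne a'$, we could select $D^2$ disjoint ones, contradicting (G2). Thus at least $D^2$ pairs have $a=a'$, and (G3) gives $Ax\wedge Bx=0$ for all $x$.

Write $Bx=\beta_xAx$ when $Ax\ne0$. If $Ax$ and $Ax'$ are independent, then $\beta_x=\beta_{x+x'}=\beta_{x'}$. Since $A$ has rank at least two, $\beta_x$ is constant. So $B=\beta A$ off $\ker A$, and hence everywhere. Finally $\beta\ne0$, because $B\ne0$. ∎

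### 4.3. Two random subspaces

Let $n=2rD$. Regard $\mathbb R^n$ as a direct sum of copies of $\mathbb R^D$, called *ports*, one for each letter. Write $a[\ell]$ for the vector $a$ placed in port $\ell$. The *test vectors* are:

- *markers* $e_+[g]$ and $e_-[g^{-1}]$;
- *relays* $e_{i,w,h}[w_h^{-1}]-e_{i,w,h+1}[w_{h+1}]$, for $1\le h<|w|$;
- *tails* $e_{i,w,|w|}[w_{|w|}^{-1}]$;
- *probes* $\sum_{w\in E_i\cup I_i}e_{i,w,1}[w_1]$.

They have pairwise disjoint supports.

To form the random subspace $P$, each port $\ell=g^{\pm1}$ independently selects a uniform index $j\in\{1,\dots,k\}$ and contributes the vector $a_j^g[\ell]$.

The random subspace $Q$ is spanned by the following objects, with all coins independent.

- Each whole port is included with probability $b^2/k$. It is then called *full*.
- Each marker and each relay is included with probability $\rho$.
- With probability $\eta$ the patch is *active*, and includes all probes and all tails with $w\in E_i$. An inactive patch includes each tail with $w\in I_i$ with probability $\rho$.

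Let $P^N$ and $Q^N$ be direct sums of $N$ independent copies. There are $L=2rN$ ports in total. For a subspace $K\subseteq\mathbb R^{nN}$, define
$$J(K)=\mathbb E\dim(K\cap P^N)-\mathbb E\dim(K\cap Q^N).$$
A port is *overloaded* if at least two of its $k$ vectors $a_j^g[\ell]$ lie in the sum of $K$ and the lines selected by $P^N$ at the other ports. Let $\nu(K)$ be the expected number of overloaded ports.

An action joins port $g$ of patch $t$ to port $g^{-1}$ of patch $g(t)$ by an *edge*. Its *edge map* $\Psi$ records, for each edge, the sum in $\mathbb R^D$ of the two port components.

**Theorem 5.**

*(a) If no pattern occurs in an action, its edge map satisfies*
$$J(\ker\Psi)\ge\Big(\frac12-\frac\varepsilon4\Big)\frac Lk.$$

*(b) If $M$ does not halt, then for all $N$ and $K$,*
$$J(K)\le\Big(\frac12-\varepsilon\Big)\frac Lk+\frac k\varepsilon\,\nu(K).$$

*Proof of (a).* An edge contributes one dimension to $\ker\Psi\cap P^N$ exactly when its two indices agree. The expected dimension is therefore $L/(2k)$.

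For $Q^N$, first omit the full ports. Given $(i,w,t)$, let $f_h$ be the coordinate $e_{i,w,h}$ on the $h$-th edge of the path of $w$ from $t$. Different quadruples $(i,w,t,h)$ give different coordinates. The relays along the path map to $f_h-f_{h+1}$, and the tail at $w(t)$ maps to $f_{|w|}$. Hence markers, relays and tails have independent images.

Probe $i$ at $t$ adds a dependency only if the tail at $w(t)$ is present for every $w\in E_i\cup I_i$. In that case $t$ is active, $w(t)$ is active for $w\in E_i$, and $w(t)$ is inactive, hence different from $t$, for $w\in I_i$. Since the pattern does not occur, some $w\in E_i$ must have $w(t)\ne t$. The probability is thus at most $\eta^2$. There are at most $D$ patterns, so probes contribute at most $DN\eta^2\le\varepsilon L/(8k)$ to the expected dimension.

Now add the full ports one at a time. Each raises the kernel dimension by at most $D$. It raises it only if its edge is touched by an included test vector or by the opposite full port, which has probability at most $(2D+1)\rho$. The expected increase is at most $L(b^2/k)\cdot3D^2\rho=\varepsilon L/(8k)$. ∎

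## 5. STRUCTURE OF NEARLY OPTIMAL KERNELS

We now prove Theorem 5(b). The first step adapts the idea of pinning [14]. The next two use the Efron–Stein decomposition [15], in the spirit of the Friedgut–Kalai–Naor theorem [16]. All constants in $O(\cdot)$ are absolute.

Since $J(K)\le L$, the claim is immediate if $\nu(K)>\varepsilon L/k$. Suppose, for a contradiction, that
$$\nu(K)\le\frac{\varepsilon L}k,\qquad J(K)>\Big(\frac12-\varepsilon\Big)\frac Lk.\tag{3}$$

Let $\phi_p:\mathbb R^D\to\mathbb R^{nN}/K$ be the quotient map on port $p$. Write $\phi_{p,j}$ for the image of its $j$-th point, and $j_p$ for its random index. The *nullity* of a list of vectors modulo a subspace is its length minus its rank in the quotient.

Let $Y_p$ indicate that $p$ is overloaded. Let $F_{p,j}$ indicate that $Y_p=0$ and
$$\phi_{p,j}\in\operatorname{span}\{\phi_{q,j_q}:q\ne p\}.$$
These variables do not depend on $j_p$, and $\sum_jF_{p,j}\le1$.

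### 5.1. Removing predictable indices

Start with an empty set $H_p$ at each port and perform $b$ rounds. Let $\pi^{(h)}_{p,j}$ be the conditional mean of $F_{p,j}$ after $h$ rounds. In round $h+1$, add to each $H_p$ the $b$ remaining indices with the largest $\pi^{(h)}_{p,j}$. Then reveal, for every port, whether $j_p\in H_p$, and if so its value.

By orthogonality of martingale increments, some deterministic $h<b$ satisfies
$$\mathbb E\sum_{p,j}\big(\pi^{(h+1)}_{p,j}-\pi^{(h)}_{p,j}\big)^2\le L/b.$$
Stop after round $h+1$. Let $\mathcal F$ be the revealed information, and put $\pi=\pi^{(h+1)}$. Every $j\notin H_p$ has $\pi^{(h)}_{p,j}\le1/b$, so
$$\mathbb E\sum_p\sum_{j\notin H_p}\pi_{p,j}^2\le4L/b\le4\varepsilon L.\tag{4}$$

Call $p$ *pinned* if $j_p\in H_p$, and *free* otherwise. Given $\mathcal F$, the free indices are independent, and each is uniform on $k'=k-(h+1)b\ge(1-\varepsilon)k$ values.

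In each round, the remaining ports are pinned independently, with a probability that does not depend on the past. The pinned set therefore contains each port independently with probability $(h+1)b/k\le b^2/k$. Since $J$ depends only on the marginal laws of $P^N$ and $Q^N$, we may couple them so that every pinned port is full. We keep the coins for the test vectors independent of everything else.

Let $U_0$ be the span of the pinned vectors $\phi_{p,j_p}$. For a set $T$ of free ports, put
$$U_T=U_0+\operatorname{span}\{\phi_{q,j_q}:q\in T\}.$$
Let $T_s$ contain each free port independently with probability $s$. Define $\mu(s)$ as the expected nullity, modulo $U_0$, of the vectors selected at $T_s$. Define $\tau$ as the expected nullity, modulo $U_0$, of the images of the included test vectors.

By (G1), the pinned vectors and the test vectors are linearly independent in $\mathbb R^{nN}$. The nullity of the pinned vectors therefore contributes to both terms of $J$, and
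$$J(K)\le\mu(1)-\tau.\tag{5}$$

### 5.2. A variance bound

Condition on $\mathcal F$ and fix a free port $p$. From now on $j$ ranges over indices outside $H_p$, and $p$ is deleted from the argument of any set function with subscript $p$.

The vector $F_p=(F_{p,j})_j$ is a function of independent indices. Its Efron–Stein decomposition is an orthogonal sum $F_p=\sum_SF_p^S$ such that
$$X_T:=\mathbb E[F_p\mid (j_q)_{q\in T}]=\sum_{S\subseteq T}F_p^S.$$
Put $W_p(S)=\mathbb E\|F_p^S\|^2$, so that $\sum_SW_p(S)\le1$. Also put
$$v_p=\sum_qW_p(\{q\}),\qquad y_p=\mathbb E[Y_p\mid\mathcal F],\qquad \alpha_p=W_p(\emptyset)+2ky_p.$$
For any quantity $\xi_p$, write $\langle\xi\rangle=L^{-1}\mathbb E\sum_{p\text{ free}}\xi_p$, where the expectation is over all randomness. Since $W_p(\emptyset)=\sum_j\pi_{p,j}^2$, (3) and (4) give $\langle\alpha\rangle\le6\varepsilon$.

Let $\kappa_p(T)=\sum_j\mathbb P(\phi_{p,j}\in U_T)$. On the event $\phi_{p,j}\in U_T$ we have $F_{p,j}=1-Y_p$. Consequently,
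$$X_{T,j}^2\ge\mathbf 1\{\phi_{p,j}\in U_T\}-2\,\mathbb E[Y_p\mid(j_q)_{q\in T}].$$
Summing over $j$ and taking expectations gives
$$\Delta_p(T):=\sum_{S\subseteq T}W_p(S)+2ky_p-\kappa_p(T)\ge0.\tag{6}$$

Give the free ports independent uniform arrival times, and count the vectors that are spanned when they arrive. This yields
$$\mu(s)=\frac L{k'}\int_0^s\langle\kappa(T_{s'})\rangle\,ds'.\tag{7}$$
A set $S$ lies in $T_s$ with probability $s^{|S|}$. Thus (6) and (7) imply
$$\mu(s)\le\frac L{k'}\Big(6\varepsilon s+\frac{s^2}2\Big).\tag{8}$$
The integral of $s^{|S|}$ over $[0,1]$ is $1/2$ for singletons and at most $1/3$ for larger sets. Hence
$$\frac{k'}L\mu(1)\le\frac12+6\varepsilon-\frac{\langle1-v\rangle}6-\int_0^1\langle\Delta(T_s)\rangle\,ds.$$
Combining this with (3) and (5), we obtain
$$\frac{k'\tau}L+\frac{\langle1-v\rangle}6+\int_0^1\langle\Delta(T_s)\rangle\,ds\le8\varepsilon.\tag{9}$$
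We may therefore fix $s\in[\theta,2\theta]$ with $\langle\Delta(T_s)\rangle\le8\theta^3$.

### 5.3. Most ports have a single partner

Define
$$\tilde\kappa_p(T)=\mathbb P(\phi_{p,j}\in U_T\text{ for some }j),\qquad v_p(T)=\sum_{q\in T}W_p(\{q\}).$$
Since $\kappa_p\le\tilde\kappa_p+ky_p$, (6) gives
$$v_p(T)\le\tilde\kappa_p(T)+\Delta_p(T).\tag{10}$$

Form disjoint random sets $T,T'$ by independently placing each free port in $T$ with probability $s$ and in $T'$ with probability $s$. Given these sets, the events defining $\tilde\kappa_p(T)$ and $\tilde\kappa_p(T')$ are independent. If both hold, either $p$ is overloaded or they hold with the same $j$. Therefore
$$\tilde\kappa_p(T)\tilde\kappa_p(T')\le y_p+\sum_j(\pi_{p,j}+y_p)^2\le2\alpha_p.$$
Both $v_p(\cdot)$ and $\tilde\kappa_p(\cdot)$ lie in $[0,1]$, so (10) implies
$$v_p(T)v_p(T')\le2\alpha_p+\Delta_p(T)+\Delta_p(T').$$

Let $W_p^*=\max_qW_p(\{q\})$, with value zero if there is no other free port. Averaged over $T,T'$, the left side of the last inequality equals
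$$s^2\sum_{q\ne q'}W_p(\{q\})W_p(\{q'\})\ge s^2v_p(v_p-W_p^*).$$
Also $1-W_p^*\le2(1-v_p)+v_p(v_p-W_p^*)$. Using (9), we conclude that
$$\langle1-W^*\rangle\le96\varepsilon+\theta^{-2}(12\varepsilon+16\theta^3)=O(\theta).\tag{11}$$
Discard the ports with $W_p^*=0$, whose expected number is $O(\theta)L$. For every other free port $p$, choose a *partner* $q\neq p$ attaining the maximum.

### 5.4. Partners are measured proportionally

Fix $p$ and its partner $q$. Put $T^-=T\setminus\{p,q\}$ and $U=U_{T^-}$. Let $\chi_{p,j}$ be the fraction of indices $j'\notin H_q$ for which
$$\phi_{p,j}\in U+\operatorname{span}\phi_{q,j'}.$$
Let $\Lambda_p$ be the fraction for which this holds with some $j$.

The set $T^-\cup\{q\}$ has the law of $T\setminus\{p\}$ conditioned on $q\in T$. So (10) and (11) give
$$\langle1-\Lambda\rangle\le\langle1-W^*\rangle+s^{-1}\langle\Delta(T_s)\rangle=O(\theta).$$
Moreover, $\chi_{p,j}\le X_{T^-,j}+\mathbb E[Y_p\mid(j_{q'})_{q'\in T^-}]$ and $\mathbb E\|X_{T^-}\|^2\le1-W_p^*$. Hence
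$$\Big\langle\sum_j\chi_j^2\Big\rangle\le2\langle1-W^*\rangle+2k\langle y\rangle=O(\theta).$$
By Markov's inequality, all but an expected $O(D^4\theta)L$ free ports satisfy
$$\Lambda_p\ge\frac12,\qquad \max_j\chi_{p,j}\le\frac1{8D^2}.$$

For such a port, no $\phi_{p,j}$ lies in $U$, since that would give $\chi_{p,j}=1$. Each $j'$ counted by $\Lambda_p$ therefore has $\phi_{q,j'}$ nonzero and parallel, modulo $U$, to some $\phi_{p,j}$. Any one line accounts for a fraction at most $1/(8D^2)$ of the indices $j'$, so at least $4D^2$ distinct lines arise. By Lemma 2, $p$ and $q$ have the same generator, and
$$\phi_q\equiv\beta\phi_p\pmod{U_{T^-}},\qquad\beta\ne0.$$

The same argument applies to $T'$ and gives a scalar $\beta'$. If $\beta\ne\beta'$, the whole range of $\phi_p$ is spanned by vectors selected at other ports, so $p$ is overloaded. Otherwise the congruence holds modulo
$$Z=U_T\cap U_{T'}.$$

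Call two ports *equivalent* if they have the same generator and their maps agree modulo $Z$ up to a nonzero scalar. Pinned and overloaded ports number $O(\varepsilon)L$ in expectation. We have thus shown that an expected $O(D^4\theta)L$ ports are equivalent to no other port.

### 5.5. Reading off an action

The dimension of $Z/U_0$ is at most the nullity, modulo $U_0$, of the vectors selected at $T\cup T'$. By (8) and (9), the expected nullity $\tau_Z$ of the included test vectors modulo $Z$ satisfies
$$\tau_Z\le\tau+\mu(2s)=O(\theta^2)L/k.\tag{12}$$
Recall that the coins for the test vectors are independent of $Z$.

Let $n_2$ count the ports that are equivalent to another port with the same letter. They contain at least $n_2/3$ disjoint pairs of equivalent ports with the same letter. Each pair gives a dependency when both of its markers are included. Thus
$$\tau_Z\ge\rho^2\,\mathbb En_2/3\ge\mathbb En_2/k,$$
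and $\mathbb En_2=O(\theta^2)L$.

Call a port *proper* if its equivalence class consists of itself and one port with the inverse letter. At most $2n_2$ improper ports lie outside singleton classes. The expected number of improper ports is therefore $O(D^4\theta)L$.

Whenever port $g$ of $t$ and port $g^{-1}$ of $t'$ form a proper pair, set $g(t)=t'$. Extend these partial injections to an action. By Theorem 4, patterns occur at $\lambda N$ or more points. For each position in each word, the map from a starting point to the port used at that position is injective. Hence an expected $O(D^5\theta)L$ starting points have a path that uses an improper port.

Suppose that pattern $i$ occurs at $t$ and that all its paths from $t$ use proper ports. With probability at least $\eta(\rho/2)^D=1/k$, the following all hold:

- patch $t$ is active;
- every relay along these paths is included;
- the tail at $w(t)\ne t$ is included for each $w\in I_i$.

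The tails for $w\in E_i$ are then included as well, because $w(t)=t$. Following each path shows that, modulo $Z$, probe $i$ at $t$ lies in the span of included relays and tails. Each such probe adds one to the nullity, so
$$\tau_Z\ge\frac{\lambda N-O(D^5\theta)L}k.$$
Since $L=2rN$ and $\theta=c_0\lambda/(rD^5)$, this contradicts (12) when $c_0$ is small enough. Theorem 5(b) follows. ∎

## 6. FROM RANDOM SUBSPACES TO THE JOINT GMM

We now prove Theorems 1 and 2 with a single source.

### 6.1. The source

Put
$$d=\mathbb E(\dim P+\dim Q),\qquad\Gamma=\frac{r\varepsilon}k,\qquad\omega=\frac\Gamma{10n},$$
$$R^-=d-\frac rk+\frac45\Gamma,\qquad R^+=R^-+\Gamma.$$
Let $\mathbf x_1=\mathbf u$ and $\mathbf x_2=\mathbf u+\mathbf z$. In each class, $(\mathbf u,\mathbf z)$ is a zero-mean Gaussian vector with rational covariance, whose support is a product $P_c\times Q_c$. Subspaces are described in these coordinates.

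The *ordinary* classes have total probability $1-\omega$, and their supports are distributed as $P\times Q$. The *special* classes share the remaining probability equally. They come in pairs, in which the support of the *lower* class is a hyperplane in that of the *upper* class.

- **Type A.** For each value of $P$ and each coordinate $i\le n$, the upper support is $P\times\mathbb R^n$. The lower support is $P\times\{z:z_i=0\}$.
- **Type B.** Fix a value of $P$, a port $\ell=g^{\pm1}$ and indices $j<j'$. The *guard* is $(a_j^g\pm a_{j'}^g)[\ell]$, with the sign of the exponent. Let $P^-$ be $P$ with its line in port $\ell$ removed. The lower support is $P^-\times\operatorname{span}a_1^g[\ell]$. The upper support adds the guard to the first factor.

The label is 1 for upper classes and for ordinary classes with $Q_c=\mathbb R^n$. It is 2 otherwise.

The target is $\mathbf x_0=(\mathbf z,\gamma)$. Here $\gamma$ is the coefficient of the guard in $\mathbf u$ for upper classes of type B, and $\gamma=0$ otherwise. In every upper class, the target is nonzero at each vector outside the corresponding lower support.

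### 6.2. Achievability

Suppose that $M$ halts. Take an action in which no pattern occurs, and form many disjoint copies of it. Let $\Psi$ be the resulting edge map and $K=\ker\Psi$. Write $\bar P$ and $\bar Q$ for the direct sums of the $P_{c_t}$ and of the $Q_{c_t}$.

Apply Lemma 1 three times.

1. Recover $\Psi\mathbf u^N$ from measurements of $\mathbf x_1^N$. The relevant dimension is $\dim\Psi\bar P$.
2. Given $\Psi\mathbf u^N$, recover $\Psi\mathbf x_2^N$ from measurements of $\mathbf x_2^N$. The dimension is $\dim\Psi\bar Q$.
3. Given $\Psi\mathbf z^N$, recover $\mathbf z^N$ from $G\mathbf x_2^N-G\mathbf x_1^N$. The dimension is $\dim(K\cap\bar Q)$, and both sensors use the same $G$, as in [6].

Each dimension is a sum of independent, identically distributed terms over the copies. The erasure probability therefore vanishes when each rate exceeds the corresponding mean. The total count is
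$$\dim\Psi\bar P+\dim\Psi\bar Q+2\dim(K\cap\bar Q)=\dim\Psi\bar P+\dim\bar Q+\dim(K\cap\bar Q).$$
Changing the class of one patch changes this count by at most $3n$. By Theorem 5(a), the total rate is at most
$$d-J(K)/N+3n\omega\le R^-.$$

The pair $(\Psi\mathbf u^N,\mathbf z^N)$ almost surely determines all labels. Indeed, $\mathbf z$ identifies $Q_c$ almost surely. It therefore shows whether $Q_c=\mathbb R^n$. Since $a_1^g\notin\mathcal W$, it also shows whether the class has type B, and at which port.

For a class of type B, inspect the sum on that port's edge. The opposite port contributes a multiple of some $a_j^g$ or of a guard with the opposite sign. In the lower class, the sum lies on one of these finitely many lines. In the upper class, its support contains the guard, which by (G1) lies on none of them. So the sum almost surely avoids them. This proves $R_{\rm cls}\le R^-$.

The same observation shows that, for a fixed class sequence, $\Psi u=0$ forces every guard coefficient to vanish. Apply Lemma 1 with $\mathbf s=\mathbf x_0^N$ and $\mathbf o=(\Psi\mathbf u^N,\mathbf z^N)$. Every $e_c$ is zero, so one direct measurement recovers the target. This gives the required point of $\mathcal R$ with $R_0=0$.

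### 6.3. Converse

Suppose that $M$ does not halt. Consider arbitrary kernels that solve either problem with failure probability at most $\delta$. For classification, put $m_0=0$.

Let $\mathcal O$ be the set of ordinary patches, and define
$$B_t=\Big\{x:\mathbf\Phi^{(t)}x\in\sum_{t'\in\mathcal O\setminus\{t\}}\mathbf\Phi^{(t')}V_{c_{t'}}\Big\}.$$
This subspace is independent of $c_t$. Call $t$ *exposed* if, for some special pair, $B_t$ contains a vector of the upper support that lies outside the lower support. Call $t$ a *hit* if, in addition, $c_t$ is the upper class of such a pair. If $X$ counts the exposed patches, the expected number of hits is at least $p_{\min}\mathbb EX$.

For classification, replacing the class at a hit by its lower class changes the label and preserves the measured subspace. By (O), any hit forces an erasure.

For reconstruction, each hit supplies a vector in the support of the source that is annihilated by $\mathbf\Phi$. Its target is nonzero at that patch and zero at all other special patches. These targets are linearly independent. With more than $m_0$ hits, some nonzero combination of them is also annihilated by $\mathbf\Phi_0$. The law of $\mathbf x_0^N$, given the measurements and the classes, then has no atoms, and decoding fails almost surely.

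In both problems there are more than $m_0$ hits with probability at most $\delta$. Hence
$$\mathbb EX\le(m_0+\delta N)/p_{\min}.\tag{13}$$

Let $K$ consist of the vectors supported on $\mathcal O$ that are annihilated by both $\mathbf\Phi_1$ and $\mathbf\Phi_2$. Let $P^{\mathcal O}\times Q^{\mathcal O}$ be the support of the ordinary patches, and consider the kernel of $\mathbf\Phi$ on it.

The part of this kernel with $z=0$ is $K\cap P^{\mathcal O}$. Its projection onto $z$ contains $K\cap Q^{\mathcal O}$. By the type A pairs, that projection vanishes at every unexposed patch, so its dimension is at most $nX$. Therefore
$$m_1+m_2\ge\dim P^{\mathcal O}+\dim Q^{\mathcal O}-\dim(K\cap P^{\mathcal O})+\dim(K\cap Q^{\mathcal O})-2nX.$$

If a port is overloaded for $K$, one of its guards lies in the sum of $K$ and the lines at the other ports. A type B pair then exposes its patch. So there are at most $2rX$ overloaded ports.

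Given $\mathcal O$, the subspace $K$ is fixed and the ordinary supports are independent copies of $P\times Q$. Apply Theorem 5(b) conditionally, and then take expectations:
$$\frac{m_1+m_2}N\ge(1-\omega)d-\frac rk+2\Gamma-\Big(2n+\frac{2rk}\varepsilon\Big)\frac{\mathbb EX}N.$$
Set $\Theta=(2n+2rk/\varepsilon)/p_{\min}$. Since $d\le2n$, inequality (13) gives
$$\frac{\Theta m_0+m_1+m_2}N\ge R^+-\Theta\delta.$$
Letting $\delta\to0$ proves both converses. Every parameter was computed from $M$, which completes the proofs of Theorems 1 and 2. ∎

## 7. CONCLUSION

For a joint GMM with designed block kernels, the measurement threshold for exact classification cannot be approximated by any algorithm. Neither can the almost lossless reconstruction region with two side information signals. Independence of the two signals given the class restores a computable formula for classification.

The constructed models have large dimension and many components, and the gap $R^+-R^-$ is small, although computable. Our results concern exact decisions from noiseless measurements. They leave open the thresholds obtained by allowing a vanishing probability of undetected misclassification, or a vanishing mean square error.
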